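\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\AC}{\mathcal A}
\newcommand{\BC}{\mathcal B}
\newcommand{\CC}{\mathcal C}
\newcommand{\EC}{\mathcal E}
\newcommand{\EX}{\mathbf E}
\newcommand{\tE}{\widetilde{\mathbf E}}
\newcommand{\tP}{\widetilde{\mathbf P}}
\newcommand{\rB}{\mathbf r}
\newcommand{\tB}{\mathbf t}
\newcommand{\mB}{\mathbf m}
\newcommand{\one}{\mathbf 1}
\newcommand{\ot}{\otimes}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\Csh}{C_{\rm Shan}}
\newcommand{\Csep}{C_{\rm sep}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Capacity of Generalized Amplitude Damping with Separable Decoding}
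\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical capacity of the generalized amplitude damping channel (GADC) has recently been determined for receivers that can perform arbitrary joint measurements. We determine the capacity for receivers that cannot use entanglement. For every damping parameter $p$ and every mixing parameter $n$, the Shannon capacity of the GADC is that of a binary symmetric channel with flip probability $(1-\sqrt{1-p})/2$. This rate remains optimal for arbitrary entangled codewords and arbitrary separable decoders, which include all adaptive local measurements. For $0<p<1$, the strong converse exponent and the second-order coding rate under separable decoding also equal those of the binary symmetric channel. It follows that separable decoding attains the classical capacity if and only if $n=1/2$ or $p\in\{0,1\}$, which answers a question of Siddhu, Chatterjee, Jagannathan, Mandayam and Tayur. The coding theorems hold for all qubit channels satisfying an explicit matrix inequality. We also obtain the separable-decoding capacity of the GAD queue-channel at arbitrary $n$, when the waiting times are ergodic and known to the receiver.
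\end{abstract}

\section{Introduction}
\label{sec:intro}

A receiver in a quantum network can measure single qubits far more easily than it can entangle them. The classical capacity of a quantum channel ignores this difference, since it allows joint measurements on arbitrarily long blocks. To decide whether such measurements are worth building, one needs to know the best performance that is possible without them.

The generalized amplitude damping channel $\AC_{p,n}$ describes a qubit relaxing in a thermal environment. Here $p$ is the strength of the damping and $n$ is the equilibrium excited population. Siddhu et al.~\cite{Source} considered sending the eigenstates of $\sigma^x$ and measuring $\sigma^x$. For every $n$ this induces a binary symmetric channel (BSC) with flip probability $(1-\sqrt{1-p})/2$. Their main theorem says that at $n=1/2$ the capacity of this BSC equals the Shannon capacity, the Holevo information and the classical capacity of the GADC.

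The converse in~\cite{Source} comes from the Holevo information. For $n\neq1/2$ that quantity was found numerically to exceed the BSC rate, and it was left open whether a better product scheme could close the gap. This suggests three questions. (a) What is the Shannon capacity of the GADC when $n\neq 1/2$? (b) Can a more general unentangled receiver do better, for instance one that measures weakly and returns to each qubit many times? (c) When is entanglement at the receiver necessary for reaching the classical capacity? We answer all three.

\subsection{Our Contributions}

Let $\Csep$ be the capacity with unrestricted codewords and separable decoding measurements, and let $\chi$ be the classical capacity. We measure information in nats and write $h$ for the binary entropy. Theorem~\ref{thm:gadc} states that, for all $p,n\in[0,1]$,
\[
 \Csh(\AC_{p,n})=\Csep(\AC_{p,n})=\ln2-h\Big(\frac{1-\sqrt{1-p}}2\Big)
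 \ \le\ \chi(\AC_{p,n})-\frac{(1-p)\,p^2(1-2n)^2}{6}.
\]
Thus the Shannon capacity formula of~\cite{Source} holds at every temperature, and it holds for every separable receiver. For $0<p<1$, its equality with the classical capacity holds only at $n=1/2$.

For $0<p<1$ the agreement with the BSC goes beyond the capacity. Theorem~\ref{thm:main} shows that separable codes obey Arimoto's converse bound for the BSC at every block length, and that they have the same strong converse exponent and second-order rate as the BSC. The theorem applies to a class of qubit channels that we call balanced. Apart from degenerate cases, this class contains all GADCs, all unital qubit channels, all qubit channels with two Kraus operators, and all qubit channels whose minimum output entropy is attained at two distinct pure inputs.

We give two applications. A receiver that decodes a balanced channel reliably at a rate above $\Csep$ must consume a number of Bell pairs linear in the block length (Corollary~\ref{cor:ebits}). Also, under separable decoding, the queue-channel capacity formula of~\cite{Source} holds for arbitrary $n$ and with a strong converse, provided the waiting times are ergodic and known to the receiver (Theorem~\ref{thm:queue}).

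Section~\ref{sec:prelim} fixes definitions and recalls the classical results we use. Section~\ref{sec:gad} treats memoryless channels, Section~\ref{sec:queue} treats queue-channels, and Section~\ref{sec:concl} lists open problems.

\subsection{Related Work}

The closest works are~\cite{Source} and its sequel~\cite{Sequel}. The sequel proves that an induced BSC attains the classical capacity of every unital qubit channel. Both papers rely on King's additivity theorem~\cite{King}, and for the non-unital GADC they compare particular induced channels.

Additivity of the Holevo information has since been proved for amplitude damping by Tang, Zhu, Bai and Wang~\cite{TZBW}, for all GADCs in~\cite{Fang,OpenAI}, and for all qubit channels (see, e.g., Wu~\cite{Wu}). Fang~\cite{Fang} also finds the strong converse exponent of the GADC. These results concern unrestricted decoders, and our proofs do not use them.

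For restricted decoders, King and Ruskai~\cite{KR} proved that entangled codewords do not increase the Shannon capacity when the outputs are measured one after another, even adaptively. They credit independent proofs to Shor and Holevo. They also give a variational upper bound on the Shannon capacity, and they remark that they know of no results for general measurements whose elements are tensor products. That is the class studied here. It is strictly larger than the class of local operations with classical communication (LOCC)~\cite{Bennett}.

The identity $\Csep=\Csh$ fails for general channels. Shor~\cite{Shor} showed that a receiver who revisits signals can exceed the Shannon capacity of the lifted trine states, although it cannot do so for an alphabet of two pure states. For an alphabet of two arbitrary states, a projective measurement is now known to attain the accessible information~\cite{Jo,DallArno}. In our problem the alphabet is unrestricted, and the codewords may be entangled.

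Several of our tools are borrowed. Moving the noise onto the measurement is the viewpoint of~\cite{KR}. Lemma~\ref{lem:tangent} is an explicit dual certificate for the variational formula for measured R\'enyi divergences of Berta, Fawzi and Tomamichel~\cite{BFT}, built from the divided differences of Kraus's theory of matrix convexity~\cite{Kraus}. See~\cite{RSB} for such divergences under locality constraints. The H\"older step follows Arimoto~\cite{Arimoto}. The use of products with mean one as a substitute for independence is familiar from central limit theory~\cite{McLeish}. The main new ingredients are the reduction in Lemma~\ref{lem:red} and the Gaussian tail bound in Section~\ref{sec:second}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Classical Channels}

For the BSC with flip probability $q\in[0,1/2]$, the capacity, the R\'enyi capacity of order $\alpha>1$, and the dispersion are
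\[
 C(q)=\ln2-h(q),\qquad
 C_\alpha(q)=\ln 2+\frac{\ln\big((1-q)^\alpha+q^\alpha\big)}{\alpha-1},\qquad
 V(q)=q(1-q)\ln^2\frac{1-q}{q},
\]
with $V(0)=0$. We have $0\le C_\alpha(q)\le\ln 2$, and $C_\alpha(q)\to C(q)$ as $\alpha\downarrow1$. Therefore
\[
 E_q(R):=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\big(R-C_\alpha(q)\big)
\]
is positive for $R>C(q)$.

We use two classical theorems about $k$ uses of the BSC with $0<q<1/2$. First, for $R>C(q)$, the best average success probability with $\lceil e^{kR}\rceil$ messages is $e^{-kE_q(R)+o(k)}$~\cite{Arimoto,DK}; see~\cite{MO} for this form of the exponent. Second, for $\varepsilon\in(0,1)$, the largest number $M$ of messages with average error at most $\varepsilon$ satisfies~\cite{Strassen,PPV}
\[
 \ln M=kC(q)+\sqrt{kV(q)}\,\Phi^{-1}(\varepsilon)+O(\ln k),
\]
where $\Phi$ is the standard normal distribution function.

\subsection{Classical Capacities of a Quantum Channel}

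A qubit channel is a completely positive trace preserving map from one qubit to one qubit. Choosing finitely many input states and a POVM on the output of $\BC$ gives an induced classical channel. The \emph{Shannon capacity} $\Csh(\BC)$ is the supremum of the capacities of these induced channels. As in~\cite{Source}, $\chi^{(1)}(\BC)$ denotes the Holevo information and $\chi(\BC)\ge\chi^{(1)}(\BC)$ denotes the classical capacity.

\begin{definition}
A \emph{separable code} with $M$ messages for qubit channels $\BC_1,\dots,\BC_k$ consists of arbitrary $k$-qubit states $\rho_1,\dots,\rho_M$ and a POVM $\{\Lambda_1,\dots,\Lambda_M\}$ in which each $\Lambda_j$ is a sum of tensor products of $k$ positive semidefinite one-qubit operators. Its success probability is
\[
 P_{\rm s}=\frac1M\sum_{j=1}^M\Tr\big[\Lambda_j\,(\BC_1\ot\cdots\ot\BC_k)(\rho_j)\big].
\]
\end{definition}

Only the decoder is required to be separable. Every LOCC decoder qualifies, with any number of rounds and with local quantum memory.

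When all $\BC_i$ equal $\BC$, let $P^*(k,M)$ be the largest success probability of a separable code. Let $M^*(k,\varepsilon)$ be the largest $M$ with $P^*(k,M)\ge1-\varepsilon$. The capacity $\Csep(\BC)$ is the supremum of the rates $R$ for which $P^*(k,\lceil e^{kR}\rceil)\to1$. A classical code for an induced channel is a separable code, so
\begin{equation}
 \Csh(\BC)\le\Csep(\BC)\le\chi(\BC).
 \label{eq:chain}
\end{equation}

\section{Generalized Qubit Amplitude Damping}
\label{sec:gad}

A qubit channel acts on the Bloch vector of the state $(I+\rB\cdot\vec\sigma)/2$ by an affine map $\rB\mapsto T\rB+\tB$. Its adjoint satisfies
\begin{equation}
 \BC^\dagger(I+\mB\cdot\vec\sigma)=(1+\tB\cdot\mB)I+(T\tp\mB)\cdot\vec\sigma .
 \label{eq:adj}
\end{equation}
The GADC $\AC_{p,n}$, with $p,n\in[0,1]$, is given by
\begin{equation}
 T=\diag\big(\sqrt{1-p},\ \sqrt{1-p},\ 1-p\big),\qquad \tB=\big(0,\ 0,\ p(1-2n)\big).
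 \label{eq:gadc}
\end{equation}
Our converse uses only the following property of this map.

\begin{definition}
Let $a=\|T\|$ be the largest singular value of $T$, and put $b=\sqrt{1-a^2}$. A qubit channel is \emph{balanced} if $0<a<1$ and
\begin{equation}
 \frac{TT\tp}{a^2}+\frac{\tB\tB\tp}{b^2}\le I .
 \label{eq:bal}
\end{equation}
Its \emph{flip probability} is $q=(1-a)/2$.
\end{definition}

The excluded values of $a$ are degenerate. If $a=0$ the channel is constant, and if $a=1$ it has two orthogonal outputs. All three capacities in~\eqref{eq:chain} then equal $0$ or $\ln2$, respectively.

\begin{proposition}
\label{prop:ex}
A qubit channel with $0<a<1$ is balanced in each of the following cases: (i) it is a GADC; (ii) it is unital; (iii) it has at most two Kraus operators; (iv) its minimum output entropy is attained at two distinct pure inputs.
\end{proposition}

\begin{proof}
(i) Here $a^2=1-p$ and $b^2=p$. The left side of~\eqref{eq:bal} is $\diag\big(1,1,1-4pn(1-n)\big)$.

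(ii) Here $\tB=0$.

(iii) Condition~\eqref{eq:bal} is invariant under input and output unitaries. By~\cite{RSW}, these bring the channel to the form $T=\diag(\cos u,\cos v,\cos u\cos v)$ and $\tB=(0,0,\sin u\sin v)$. We may assume $|\cos u|\ge|\cos v|$. The left side of~\eqref{eq:bal} is then $\diag(1,\cos^2v/\cos^2u,1)$.

(iv) Let the distinct unit vectors $\rB_1,\rB_2$ maximize $|T\rB+\tB|^2$ on the unit ball, with maximum $s\le1$. The optimality conditions for a quadratic function on a ball~\cite{MS} give a number $\mu$ with $\mu I\ge T\tp T$ and $(\mu I-T\tp T)\rB_1=T\tp\tB$. Hence, for all $\rB\in\mathbb R^3$,
\[
 s+\mu(|\rB|^2-1)-|T\rB+\tB|^2=(\rB-\rB_1)\tp(\mu I-T\tp T)(\rB-\rB_1)\ge0 .
\]
The left side vanishes at $\rB_2$, so $\mu I-T\tp T$ is singular and $\mu=a^2$. Thus $|T\rB+\tB|^2\le a^2|\rB|^2+b^2$ for all $\rB$. Homogenizing shows that the $3\times4$ matrix $[\,T/a\ \ \tB/b\,]$ is a contraction, which is~\eqref{eq:bal}.
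\end{proof}

\subsection{Induced Channels and Separable Decoding}
\label{sec:induced}

Every balanced channel induces a BSC. Choose a unit vector $\mB$ with $|T\tp\mB|=a$. Then~\eqref{eq:bal} forces $\tB\cdot\mB=0$. Send the orthogonal states with Bloch vectors $\pm T\tp\mB/a$, and measure $\mB\cdot\vec\sigma$. The outcome has mean $\pm a$, so the induced channel is a BSC with flip probability $q$. For the GADC this is the scheme of~\cite{Source}. Our main result shows that it is optimal in three senses.

\begin{theorem}
\label{thm:main}
Let $\BC$ be a balanced qubit channel with flip probability $q$.
\begin{enumerate}
\item[(a)] $\Csh(\BC)=\Csep(\BC)=\ln2-h(q)$.
\item[(b)] For $R>C(q)$ and every $k$, we have $P^*(k,\lceil e^{kR}\rceil)\le e^{-kE_q(R)}$. Moreover,
\[
 \lim_{k\to\infty}-\frac1k\ln P^*(k,\lceil e^{kR}\rceil)=E_q(R).
\]
\item[(c)] For every $\varepsilon\in(0,1)$,
\[
 \ln M^*(k,\varepsilon)=kC(q)+\sqrt{kV(q)}\,\Phi^{-1}(\varepsilon)+o(\sqrt k).
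\]
\end{enumerate}
\end{theorem}

Achievability in all three parts follows from the induced BSC and the classical theorems of Section~\ref{sec:prelim}. The converses rest on two lemmas. The first replaces the channel and all the codewords by a single real pure product state. We state it for non-identical channels, as needed for queues.

\begin{lemma}
\label{lem:red}
Let $\BC_1,\dots,\BC_k$ be balanced, with flip probabilities $q_i$, and put $\psi^{(i)}=(\sqrt{1-q_i},\sqrt{q_i})\in\mathbb R^2$. Take any separable code with $M$ messages. Then there are random vectors $e^{(1)},\dots,e^{(k)}\in\mathbb R^2$ and an event $\Gamma$, on a finite probability space, such that the following hold with $\langle G\rangle_i:=e^{(i)}\cdot Ge^{(i)}$.
\begin{enumerate}
\item[(i)] $\EX\prod_i\langle G_i\rangle_i=\prod_i\Tr G_i$ for all real symmetric $2\times 2$ matrices $G_i$.
\item[(ii)] $\EX\big[\one_\Gamma\prod_i(e^{(i)}\cdot\psi^{(i)})^2\big]=P_{\rm s}$.
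\item[(iii)] $\EX\big[\one_\Gamma\prod_i\langle\tau_i\rangle_i\big]=1/M$ for all real symmetric $\tau_i$ with both diagonal entries equal to $1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Refine the decoder into finitely many rank-one elements $\nu_y\Pi_y$, where
\[
 \nu_y>0,\qquad \Pi_y=\bigotimes_{i}(I+\mB_{y,i}\cdot\vec\sigma),\qquad|\mB_{y,i}|=1 .
\]
Let $\hat\jmath(y)$ be the message decoded from $y$. Taking the trace of $\sum_y\nu_y\Pi_y=I$ gives $\sum_y\nu_y=1$. Define the operators and numbers
\[
 U_{y,i}=\frac{(T_i\tp\mB_{y,i})\cdot\vec\sigma}{a_i},\qquad v_{y,i}=\frac{\tB_i\cdot\mB_{y,i}}{b_i}.
\]
By~\eqref{eq:bal}, $\|U_{y,i}\|^2+v_{y,i}^2\le1$. Put $r_{y,i}=(1-v_{y,i}^2)^{1/2}$.

Consider the following auxiliary experiment. Draw $j$ uniformly and, independently, draw $y$ with probability $\nu_y$. Prepare $\rho_j$, measure its $i$th qubit with the POVM $\frac12(I\pm U_{y,i}/r_{y,i})$, and record $u_i=\pm r_{y,i}$. If $r_{y,i}=0$, then $U_{y,i}=0$ and we record $u_i=0$. Let $v_i=v_{y,i}$ and $\Gamma=\{\hat\jmath(y)=j\}$. For all real $d_i,f_i$,
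\begin{equation}
 \EX\Big[\prod_i(1+d_iu_i+f_iv_i)\ \Big|\ j,y\Big]
 =\Tr\Big[\rho_j\bigotimes_i\big((1+f_iv_{y,i})I+d_iU_{y,i}\big)\Big].
 \label{eq:cond}
\end{equation}
Since $u_i^2+v_i^2=1$, we can choose a real vector $e^{(i)}$ whose outer product with itself is $I+u_i\sigma^z+v_i\sigma^x$. With components indexed by $0$ and $1$, we then have
\begin{equation}
 \langle G\rangle_i=\Tr G+(G_{00}-G_{11})u_i+2G_{01}v_i .
 \label{eq:form}
\end{equation}

For small $d_i,f_i$, the pair $(d_iT_i/a_i,\ f_i\tB_i/b_i)$ defines a qubit channel $\CC_i$, because the completely depolarizing channel has a positive definite Choi matrix. By~\eqref{eq:adj} and~\eqref{eq:cond},
\begin{equation}
 \EX\prod_i(1+d_iu_i+f_iv_i)=\frac1M\sum_{j,y}\nu_y\Tr\big[\Pi_y(\CC_1\ot\cdots\ot\CC_k)(\rho_j)\big]=1 .
 \label{eq:norm}
\end{equation}
The left side is a polynomial in the $d_i,f_i$, so all its nonconstant coefficients vanish. Together with~\eqref{eq:form}, this proves (i).

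Next, $(e^{(i)}\cdot\psi^{(i)})^2=1+a_iu_i+b_iv_i$. With $d_i=a_i$ and $f_i=b_i$, the right side of~\eqref{eq:cond} is $\Tr[\Pi_y(\BC_1\ot\cdots\ot\BC_k)(\rho_j)]$. This proves (ii).

Finally, by~\eqref{eq:form}, each $\langle\tau_i\rangle_i$ depends only on $y$. Given $y$, the event $\Gamma$ has probability $1/M$. Hence (iii) follows from (i).
\end{proof}

\begin{remark}
The proof also allows the input state to depend on $y$, as long as the last equality in~\eqref{eq:norm} holds for all channels $\CC_i$. This covers protocols in which the receiver applies separable instruments with finitely many outcomes between channel uses and feeds the outcomes back to the sender. There one replaces $\rho_j$ by the joint state of the $k$ inputs that the sender prepares when given the feedback recorded in $y$. Thus Theorem~\ref{thm:main} also holds with such classical feedback.
\end{remark}

Part (iii) leaves the off-diagonal entry of $\tau_i$ free. The second lemma chooses it so that the relevant function of the likelihood ratio is bounded by a quadratic form with the right trace. Fix $q\in(0,1/2)$ and write
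\[
 \ell_0=2(1-q),\qquad \ell_1=2q,\qquad \psi_j=\sqrt{\ell_j/2}\quad(j=0,1).
\]

\begin{lemma}
\label{lem:tangent}
Let $\alpha\ge1$, $\beta=1-1/\alpha$ and $\omega_j=\ell_j^\alpha$. Let $f(x)=x^\beta/\beta$ if $\alpha>1$, and $f(x)=\ln x$ if $\alpha=1$. There are real symmetric $2\times 2$ matrices $\tau>0$ and $G$, with
\[
 \tau_{jj}=\tfrac12,\qquad G_{jj}=\psi_j^2\big(f(\omega_j)-\omega_j^\beta\big),
\]
such that for all $e\in\mathbb R^2$ and $x>0$,
\begin{equation}
 e\cdot Ge+x\,(e\cdot\tau e)-f(x)(e\cdot\psi)^2
 =\int_0^\infty\Big(\sum_{j=0}^1\frac{e_j\psi_j(x-\omega_j)}{\omega_j+r}\Big)^2\frac{d\mu(r)}{x+r}\ \ge0 .
 \label{eq:sos}
\end{equation}
Here $d\mu(r)=r^\beta\,dr/{\rm B}(1+\beta,1-\beta)$, and ${\rm B}$ is the Beta function.
\end{lemma}

\begin{proof}
The Beta integral gives $f'(x)=x^{\beta-1}=\int(x+r)^{-2}d\mu(r)$. Therefore
\[
 f(x)-f(x')=(x-x')\int\frac{d\mu(r)}{(x+r)(x'+r)} .
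\]
For $j,l\in\{0,1\}$, put
\[
 \kappa_{jl}=\int\frac{d\mu(r)}{(\omega_j+r)(\omega_l+r)},\qquad L_{jl}(x)=f(\omega_j)+\kappa_{jl}(x-\omega_j).
\]
Then $L_{jj}$ is the tangent to $f$ at $\omega_j$, and $L_{01}=L_{10}$ is the secant through $\omega_0$ and $\omega_1$. Subtracting the integrals gives
\begin{equation}
 L_{jl}(x)-f(x)=\int\frac{(x-\omega_j)(x-\omega_l)}{(\omega_j+r)(\omega_l+r)}\,\frac{d\mu(r)}{x+r}.
 \label{eq:secant}
\end{equation}
Define $G$ and $\tau$ by $G_{jl}+x\tau_{jl}=\psi_j\psi_lL_{jl}(x)$ for all $x$. Multiplying~\eqref{eq:secant} by $e_je_l\psi_j\psi_l$ and summing over $j,l$ gives~\eqref{eq:sos}.

Since $\kappa_{jj}=\omega_j^{\beta-1}=1/\ell_j$, the diagonal entries are as stated. Finally, $\tau$ is the Gram matrix in $L^2(\mu)$ of the two linearly independent functions $\psi_j/(\omega_j+r)$, so $\tau>0$.
\end{proof}

\begin{proposition}
\label{prop:arimoto}
Let $\BC_1,\dots,\BC_k$ be balanced, with flip probabilities $q_i$. For every $\alpha>1$, every separable code with $M$ messages satisfies
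\begin{equation}
 P_{\rm s}\le\exp\Big[-\frac{\alpha-1}{\alpha}\Big(\ln M-\sum_{i=1}^kC_\alpha(q_i)\Big)\Big].
 \label{eq:arimoto}
\end{equation}
\end{proposition}

\begin{proof}
Take $e^{(i)}$ and $\Gamma$ from Lemma~\ref{lem:red}, and take $\tau_i,G_i$ from Lemma~\ref{lem:tangent} with $q=q_i$. Put $P_i=(e^{(i)}\cdot\psi^{(i)})^2$ and $Q_i=\langle\tau_i\rangle_i$. We have $Q_i>0$, since $e^{(i)}\ne0$ by construction. In~\eqref{eq:sos} choose $x=(P_i/Q_i)^\alpha$, or let $x\downarrow0$ if $P_i=0$. Since $1/\beta-1=1/(\alpha-1)$, this gives
\[
 0\le P_i^\alpha Q_i^{1-\alpha}\le(\alpha-1)\langle G_i\rangle_i .
\]
The diagonal entries of $G_i$ give
\[
 (\alpha-1)\Tr G_i=2^{\alpha-1}\big((1-q_i)^\alpha+q_i^\alpha\big)=e^{(\alpha-1)C_\alpha(q_i)} .
\]
Let $P=\prod_iP_i$ and $Q=\prod_iQ_i$. Multiplying the inequalities and using Lemma~\ref{lem:red}(i), we get $\EX[P^\alpha Q^{1-\alpha}]\le e^{(\alpha-1)\sum_iC_\alpha(q_i)}$. By parts (ii) and (iii) of that lemma and H\"older's inequality,
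\[
 P_{\rm s}=\EX[\one_\Gamma P]\le\big(\EX[\one_\Gamma Q]\big)^\beta\big(\EX[P^\alpha Q^{1-\alpha}]\big)^{1/\alpha}
 \le M^{-\beta}e^{\beta\sum_iC_\alpha(q_i)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
Optimizing~\eqref{eq:arimoto} over $\alpha$ gives the bound in (b), and the induced BSC attains its exponent. Since $E_q(R)>0$ for $R>C(q)$, we have $\Csep(\BC)\le C(q)$. The induced BSC gives $\Csh(\BC)\ge C(q)$, so~\eqref{eq:chain} proves (a).
\end{proof}

\subsection{Second-Order Coding Rate}
\label{sec:second}

The outcomes of a separable measurement need not be independent, and they need not arise in any causal order. We derive a Gaussian tail bound from the moment identity in Lemma~\ref{lem:red}(i) alone.

In this subsection all channels equal $\BC$, and we write $C=C(q)$ and $V=V(q)$. The matrices $\tau,G$ are those of Lemma~\ref{lem:tangent} with $\alpha=1$. Given a code, let $\tP$ be the measure with density $\prod_i(e^{(i)}\cdot\psi)^2$ on the space of Lemma~\ref{lem:red}. It is a probability measure by part (i), and we write $\tE$ for its expectation. The real random variables
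\[
 w_i=\frac{e^{(i)}_1\psi_1}{e^{(i)}\cdot\psi}
\]
are defined $\tP$-almost surely. They satisfy
\[
 \frac{e^{(i)}}{e^{(i)}\cdot\psi}=\hat e(w_i),\qquad\text{where}\quad \hat e(w):=\Big(\frac{1-w}{\psi_0},\frac{w}{\psi_1}\Big).
\]
The $w_i$ play the role of the flip indicators of the BSC, although they may lie outside $[0,1]$.

\begin{lemma}
\label{lem:mom}
Let $X_1,\dots,X_k$ be independent Bernoulli$(q)$ variables. If a complex polynomial $F$ is affine in each variable, then
\[
 \tE|F(w_1,\dots,w_k)|^2\le\EX|F(X_1,\dots,X_k)|^2 .
\]
In particular, let $\gamma$ be a polynomial of degree at most two that is nonnegative on $\mathbb R$ and has $\EX\gamma(X_1)=1$. Then
\begin{equation}
 \tP\Big(\prod_i\gamma(w_i)>s\Big)\le\frac1s\qquad(s>0).
 \label{eq:markov}
\end{equation}
\end{lemma}

\begin{proof}
On the set where all $e^{(i)}\cdot\psi$ are nonzero, multilinear interpolation gives
\[
 F(w_1,\dots,w_k)\prod_i(e^{(i)}\cdot\psi)=\sum_{x\in\{0,1\}^k}F(x)\prod_i\psi_{x_i}e^{(i)}_{x_i}.
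\]
By Lemma~\ref{lem:red}(i), the $2^k$ functions $\prod_ie^{(i)}_{x_i}$ are orthonormal. The right side therefore has second absolute moment $\sum_x|F(x)|^2\prod_i\psi_{x_i}^2=\EX|F(X_1,\dots,X_k)|^2$. Restricting to the stated set can only decrease this moment. For~\eqref{eq:markov}, write $\gamma$ as the squared modulus of a complex affine function and apply Markov's inequality.
\end{proof}

Define the following functions of $w\in\mathbb R$:
\[
 \iota=-\ln(\hat e\cdot\tau\hat e),\qquad g=1+\hat e\cdot G\hat e,\qquad \Delta=g-\iota,\qquad
 \xi=(q-w)\ln\frac{\ell_0}{\ell_1},\qquad z=w(w-1).
\]
Thus $\iota(w_i)=\ln\big[(e^{(i)}\cdot\psi)^2/\langle\tau\rangle_i\big]$ is a log-likelihood ratio. Note that $z\ge-1/4$, $\EX\xi(X_1)=0$ and $\EX\xi(X_1)^2=V$.

\begin{lemma}
\label{lem:defect}
There are constants $c,c_1>0$, depending only on $q$, such that for all $w\in\mathbb R$,
\[
 g=C+\xi+cz,\qquad \Delta\ge c_1\min(z^2,|z|).
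\]
Moreover, $\iota(w)=-2\ln|w|+O(1)$ as $|w|\to\infty$.
\end{lemma}

\begin{proof}
The last assertion follows from $\tau>0$. Apply~\eqref{eq:sos} to $e=\hat e(w)$ and $x=1/(\hat e\cdot\tau\hat e)$. Since $\hat e\cdot\psi=1$, it reads
\begin{equation}
 \Delta=\int_0^\infty\Big(\frac{A_0}{\ell_0+r}+\frac{A_1}{\ell_1+r}\Big)^2\frac{dr}{x+r},\qquad
 A_0=(1-w)(x-\ell_0),\quad A_1=w(x-\ell_1).
 \label{eq:Delta}
\end{equation}
The polynomial $g$ has degree at most two, and $g(j)=\ln\ell_j=C+\xi(j)$ for $j=0,1$. Hence $g=C+\xi+cz$ for some real $c$. If $c\le0$, then $g$ tends to $-\infty$ at least linearly in one direction, which contradicts $g\ge\iota$. So $c>0$, and $\Delta/z\to c$ as $|w|\to\infty$.

Now let $w$ range over a compact set. Then $x$ ranges over a compact subset of $(0,\infty)$, so~\eqref{eq:Delta} is a uniformly positive definite quadratic form in $(A_0,A_1)$. Since $wA_0-(1-w)A_1=(\ell_0-\ell_1)z$, it follows that $\Delta$ is at least a positive constant times $z^2$ on that set. The two estimates give the claimed lower bound.
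\end{proof}

Fix $\theta\in\mathbb R$, write $z_i=z(w_i)$, and set
\[
 \EC=\Big\{\sum_i\iota(w_i)\ge kC+\theta\sqrt k\Big\},\qquad S=\frac1{\sqrt k}\sum_i\xi(w_i).
\]
Below, $K$ denotes a constant that may change from line to line. Constants and thresholds for $k$ may depend on $q$ and $\theta$, but never on the code. The next lemma shows that on $\EC$, with high probability, most $w_i$ are close to $0$ or $1$ and the linear statistic $S$ is large.

\begin{lemma}
\label{lem:good}
For large $k$, outside an event of $\tP$-probability at most $3k^{-1/10}$, the event $\EC$ implies
\begin{equation}
 \sum_i|z_i|\le Kk^{9/10}\qquad\text{and}\qquad S\ge\theta-Kk^{-1/20}\ln k .
 \label{eq:good}
\end{equation}
\end{lemma}

\begin{proof}
For large $k$, the three polynomials
\[
 \gamma_1=1+k^{-1/2}(g-C),\qquad\gamma_2=1+k^{-4/5}z,\qquad\gamma_3=1+k^{-1/4}z
\]
are positive on $\mathbb R$ and have mean one at $X_1$. By~\eqref{eq:markov}, outside an event of probability at most $3k^{-1/10}$,
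\begin{equation}
 \prod_i\gamma_1(w_i)\le k,\qquad\prod_i\gamma_2(w_i)\le k^{1/10},\qquad\prod_i\gamma_3(w_i)\le k .
 \label{eq:three}
\end{equation}
Assume that $\EC$ and~\eqref{eq:three} hold.

\emph{Step 1.} We claim that, for some constant $c_2>0$ and all $w$,
\begin{equation}
 \sqrt k\,\ln\gamma_1\ \ge\ \iota-C+c_2\min(z^2,|z|,\sqrt k)-Kk^{-1/2}.
 \label{eq:point}
\end{equation}
By Lemma~\ref{lem:defect}, outside a fixed compact interval we have $\iota\le C$ and $g-C\ge cz/2\ge0$. There the inequality $\ln(1+s)\ge\frac12\min(s,1)$ for $s\ge 0$ gives $\sqrt k\ln\gamma_1\ge\frac12\min(cz/2,\sqrt k)$. Inside the interval $g$ is bounded, so
\[
 \sqrt k\ln\gamma_1\ge g-C-Kk^{-1/2}=\iota-C+\Delta-Kk^{-1/2},
\]
and Lemma~\ref{lem:defect} applies. This proves~\eqref{eq:point}. Summing it over $i$, and using $\EC$ and the first bound in~\eqref{eq:three}, we get
\begin{equation}
 \sum_i\min(z_i^2,|z_i|,\sqrt k)\le K\sqrt k\,\ln k .
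 \label{eq:sum}
\end{equation}

\emph{Step 2.} The negative $z_i$ lie in $[-1/4,0)$. By~\eqref{eq:sum} and the Cauchy--Schwarz inequality, their absolute values sum to at most $Kk^{3/4}\sqrt{\ln k}$, which is at most $k^{4/5}$ for large $k$. The corresponding factors $\gamma_2(w_i)$ thus have product at least $e^{-2}$. The other factors have product at least $1+k^{-4/5}\sum_{z_i\ge0}z_i$. The second bound in~\eqref{eq:three} now gives $\sum_i|z_i|\le Kk^{9/10}$.

\emph{Step 3.} Let $D=\iota-C-\xi=cz-\Delta$. If $z\le k^{1/10}$, then $\Delta\ge c_1k^{-1/10}z^2\ge ck^{-1/4}z^2$ for large $k$. Since $\ln(1+s)\ge s-s^2$ for $s\ge-1/2$, in this range
\[
 D\le c\,(z-k^{-1/4}z^2)\le ck^{1/4}\ln\gamma_3 .
\]
If instead $k^{1/10}<z\le Kk^{9/10}$, then $\ln\gamma_3\ge0$. Also $\iota$ is bounded above and $\xi$ is affine, so in this range
\[
 D\le K\sqrt z\le Kk^{-1/20}\min(z,\sqrt k).
\]
By Step 2, every $z_i$ lies in one of these two ranges. Using~\eqref{eq:sum} and the third bound in~\eqref{eq:three},
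\[
 \sum_iD(w_i)\le ck^{1/4}\ln k+Kk^{9/20}\ln k .
\]
On $\EC$ we have $\sqrt k\,S\ge\theta\sqrt k-\sum_iD(w_i)$, which completes the proof.
\end{proof}

\begin{lemma}
\label{lem:clt}
Along any sequence of separable codes with $k\to\infty$,
\[
 \limsup_{k\to\infty}\tP(\EC)\le1-\Phi(\theta/\sqrt V).
\]
\end{lemma}

\begin{proof}
Fix $\theta'>\max(\theta,0)$ and a trigonometric polynomial $F$, of any period, with $|F|>1$ on $[\theta,\theta']$. Constants may now also depend on $F$. Let $F_k(w_1,\dots,w_k)$ be the polynomial that is affine in each variable and agrees with $F(S)$ on $\{0,1\}^k$.

We first compare $F_k$ with $F(S)$ at real arguments. For a single exponential $F(s)=\exp({\rm i}\zeta s)$ we have $F_k=\prod_iJ(w_i)$, where $J$ is the affine interpolant of $\exp({\rm i}\zeta\xi(w)/\sqrt k)$ at $w=0,1$. The interpolated function has modulus one, and its second derivative is $O(1/k)$ uniformly on $\mathbb R$. The interpolation error is therefore at most $K|z|/k$ at every real $w$. Expanding the product gives
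\[
 |F_k-F(S)|\le\exp\Big(\frac Kk\sum_i|z_i|\Big)-1 .
\]
By linearity, for our fixed $F$ we have $|F_k-F(S)|=O(k^{-1/10})$ whenever~\eqref{eq:good} holds.

By continuity, the minimum of $|F|$ on some closed neighbourhood of $[\theta,\theta']$ exceeds $1$. So for large $k$, conditions~\eqref{eq:good} and $S\le\theta'$ together imply $|F_k|\ge1$. Lemma~\ref{lem:good} and Markov's inequality give
\[
 \tP(\EC)\le3k^{-1/10}+\frac{\tE S^2}{\theta'^2}+\tE|F_k|^2 .
\]
Apply Lemma~\ref{lem:mom} to $S$ and to $F_k$, and then apply the ordinary central limit theorem to the $\xi(X_i)$. With $Z$ normal of mean zero and variance $V$, we obtain
\[
 \limsup_k\tP(\EC)\le V/\theta'^2+\EX|F(Z)|^2 .
\]

It remains to choose $F$. Take a continuous function with values in $[0,1]$ that equals $1$ on $[\theta,\theta']$ and vanishes outside $[\theta-\delta,\theta'+\delta]$. Repeat it periodically with a long period, approximate it uniformly within $\delta$ by a real trigonometric polynomial, and add $2\delta$. The result exceeds $1$ on $[\theta,\theta']$. As the period tends to infinity and $\delta\downarrow0$, we have $\EX|F(Z)|^2\to\Pr(\theta\le Z\le\theta')$. Letting $\theta'\to\infty$ finishes the proof.
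\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Only the converse remains. Outside $\EC$, the density of $\tP$ is at most $e^{kC+\theta\sqrt k}\prod_i\langle\tau\rangle_i$. By Lemma~\ref{lem:red}(ii) and (iii), a code with error at most $\varepsilon$ therefore satisfies
\[
 1-\varepsilon\le\tP(\Gamma)\le\tP(\EC)+\frac{e^{kC+\theta\sqrt k}}{M}.
\]
Take any $\theta>\sqrt V\,\Phi^{-1}(\varepsilon)$. Lemma~\ref{lem:clt} gives $\limsup_k\tP(\EC)<1-\varepsilon$. Hence $\ln M^*(k,\varepsilon)\le kC+\theta\sqrt k+O(1)$. Now let $\theta$ decrease to $\sqrt V\,\Phi^{-1}(\varepsilon)$.
\end{proof}

\subsection{Holevo Information and the Need for Entanglement}

We now specialize to the GADC and compare separable with unrestricted decoding.

\begin{theorem}
\label{thm:gadc}
For all $p,n\in[0,1]$,
\begin{equation}
 \Csh(\AC_{p,n})=\Csep(\AC_{p,n})=\ln2-h\Big(\frac{1-\sqrt{1-p}}{2}\Big)
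 \label{eq:gadcap}
\end{equation}
and
\begin{equation}
 \chi^{(1)}(\AC_{p,n})-\Csep(\AC_{p,n})\ge\frac{(1-p)\,p^2(1-2n)^2}{6}.
 \label{eq:gap}
\end{equation}
The Shannon capacity, the separable-decoding capacity, the Holevo information and the classical capacity of $\AC_{p,n}$ all coincide if and only if $n=1/2$ or $p\in\{0,1\}$.
\end{theorem}

\begin{proof}
For $p\in\{0,1\}$ the channel is the identity or is constant, and all claims are immediate. For $0<p<1$, equation~\eqref{eq:gadcap} follows from Proposition~\ref{prop:ex}(i) and Theorem~\ref{thm:main}(a).

A qubit state whose Bloch vector has length $r$ has entropy $\ln2-\varphi(r^2)$, where
\[
 \varphi(s)=\sum_{j\ge1}\frac{s^j}{2j(2j-1)} .
\]
In particular, $\Csep(\AC_{p,n})=\varphi(a^2)$ with $a^2=1-p$. Put $t=p(1-2n)$. By~\eqref{eq:gadc}, the eigenstates of $\sigma^x$ have output Bloch vectors $(\pm a,0,t)$. With equal probabilities, their Holevo quantity is $\varphi(a^2+t^2)-\varphi(t^2)$. Hence
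\[
 \chi^{(1)}-\Csep\ge\sum_{j\ge1}\frac{(a^2+t^2)^j-a^{2j}-t^{2j}}{2j(2j-1)}\ge\frac{a^2t^2}{6},
\]
because every term is nonnegative and the term $j=2$ equals $a^2t^2/6$. This proves~\eqref{eq:gap} and the ``only if'' statement. The equality at $n=1/2$ is Theorem~1 of~\cite{Source}.
\end{proof}

The relative loss can be arbitrarily large. At $n=0$ and $p=1-\eta$, the Holevo quantity used in the proof is
\[
 h\Big(\frac\eta2\Big)-h\Big(\frac{1-\sqrt{1-\eta+\eta^2}}{2}\Big)=\frac\eta4\ln\frac1\eta+O(\eta),
\]
whereas $\Csep=\eta/2+O(\eta^2)$. Thus $\chi/\Csep\ge\frac12\ln(1/\eta)-O(1)$ as $\eta\downarrow0$.

A small amount of entanglement does not recover this loss. Regard each received qubit as a site, and supply the receiver with Bell pairs, each shared between two sites.

\begin{corollary}
\label{cor:ebits}
Let $\BC$ be balanced, with flip probability $q$, and let $R>C(q)$. Suppose a code of length $k$ has at least $e^{kR}$ messages and error at most $\varepsilon<1$. If its decoder uses $N$ Bell pairs and a measurement that is separable over the $k$ sites, then
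\[
 N\ln2\ge kE_q(R)+\ln(1-\varepsilon).
\]
\end{corollary}

\begin{proof}
A Bell projector $\Omega$ satisfies $\Omega\le2\Omega'$, where $\Omega'=\Omega/2+(I-\Omega)/6$. The state $\Omega'$ is separable, being a uniform mixture of six products of Pauli eigenstates. Replacing every Bell pair by $\Omega'$ produces a separable code with success probability at least $2^{-N}(1-\varepsilon)$. Now apply~\eqref{eq:arimoto} and optimize over $\alpha$.
\end{proof}

\section{Decoherence in Buffer: Queue-Channels at Arbitrary Temperature}
\label{sec:queue}

\subsection{The GAD queue-channel}

We use the queue-channel model of~\cite{MJC,Source}, without the restriction $n=1/2$. Qubits enter a stable queue at rate $\lambda$, and qubit $i$ waits for a time $W_i$. The waiting times are independent of the message. We assume that they are ergodic with stationary law $\pi$, in the sense that
\begin{equation}
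 \frac1k\sum_{i=1}^kF(W_i)\to\EX_\pi F(W)\quad\text{in probability}
 \label{eq:erg}
\end{equation}
for every bounded measurable function $F$.

Given the waiting times, the channel is $\bigotimes_i\AC_{p(W_i),\,n(W_i)}$, where $p(\cdot)$ and $n(\cdot)$ are arbitrary measurable functions with values in $[0,1]$. The receiver knows the waiting times and may choose its separable measurement accordingly. A code with $M$ messages and $k$ qubits has rate $\lambda k^{-1}\ln M$ per unit time.

\subsection{Capacity with separable decoding}

\begin{theorem}
\label{thm:queue}
Under the assumptions above, the capacity of the GAD queue-channel with arbitrary codewords and separable decoding is
\[
 \lambda\,\EX_\pi\Big[\ln2-h\Big(\frac{1-\sqrt{1-p(W)}}{2}\Big)\Big]\quad\text{nats per unit time}.
\]
It is attained by encoding and measuring in the $\sigma^x$ basis. At any larger rate the success probability tends to zero, even if the sender knows all waiting times in advance.
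\end{theorem}

\begin{proof}
Write $q(w)=(1-\sqrt{1-p(w)})/2$ and $\bar C=\EX_\pi C(q(W))$.

For a fixed code, both sides of~\eqref{eq:arimoto} are continuous in the GADC parameters. That bound therefore holds for every product of GADCs, including factors with $p\in\{0,1\}$. Suppose that $k^{-1}\ln M\ge R>\bar C$. By bounded convergence, there is an $\alpha>1$ with $\EX_\pi C_\alpha(q(W))<R$. Condition on the waiting times and apply~\eqref{eq:arimoto}. By~\eqref{eq:erg}, the conditional success probability tends to zero in probability. Since it is bounded, its mean also tends to zero.

For achievability, use the $\sigma^x$ basis. Given the waiting times, this induces independent BSCs with flip probabilities $q(W_i)$, whatever the values $n(W_i)$. Regard the waiting times as part of the output, and use independent uniform input bits. The information density then has conditional mean $\sum_iC(q(W_i))$ and conditional variance $\sum_iV(q(W_i))=O(k)$. After division by $k$ it converges in probability to $\bar C$. By the general classical coding theorem~\cite{VH}, such convergence makes every rate below $\bar C$ per qubit achievable.
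\end{proof}

The design results of~\cite{Source}, on the best arrival rate and on deterministic arrival and service times, use the channel only through this expression. Under their respective queueing and decoherence assumptions, they therefore apply to separable receivers at every temperature.

\section{Discussion and Conclusion}
\label{sec:concl}

For the GADC, measuring $\sigma^x$ on each qubit is asymptotically as good as any separable decoding strategy, even against entangled codewords. For $0<p<1$ this is true of the capacity, the second-order rate and the strong converse exponent, and none of the three depends on $n$. The gain in classical capacity at $n\ne1/2$ is therefore available only to a receiver that uses entanglement. Of the two possibilities raised at the end of~\cite{Source}, the second one holds: entangled decoding can be necessary where the Holevo information is additive.

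Some questions remain open. Our theorems do not cover qubit channels that violate~\eqref{eq:bal}, such as zero-temperature damping followed by additional dephasing. We do not know whether $\Csep=\Csh$ for every qubit channel. We have not determined the error exponent below capacity or the third-order term under separable decoding. It would also be useful to find the exact trade-off between rate and receiver entanglement, for which Corollary~\ref{cor:ebits} gives a lower bound.

\begin{thebibliography}{99}
\small

\bibitem{Source} V.~Siddhu, A.~Chatterjee, K.~Jagannathan, P.~Mandayam and S.~Tayur, Queue-channel capacities with generalized amplitude damping, arXiv:2107.13486 (2021).

\bibitem{Sequel} V.~Siddhu, A.~Chatterjee, K.~Jagannathan, P.~Mandayam and S.~Tayur, Unital qubit queue-channels: classical capacity and product decoding, arXiv:2110.02800 (2021).

\bibitem{King} C.~King, Additivity for unital qubit channels, J. Math. Phys. 43, 4641 (2002).

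\bibitem{TZBW} Z.~Tang, C.~Zhu, G.~Bai and X.~Wang, Classical capacity and entanglement cost of the amplitude damping channel, arXiv:2609.28592 (2026).

\bibitem{Fang} K.~Fang, The classical capacity of generalized amplitude-damping channels and its strong-converse exponent, arXiv:2609.14621 (2026).

\bibitem{OpenAI} OpenAI, Classical capacity and entropy inequalities for generalized amplitude damping, preprint, github.com/openai/math (2026).

\bibitem{Wu} P.~Wu, Classical communication over quantum channels: does entanglement help in nature?, arXiv:2610.40585 (2026).

\bibitem{KR} C.~King and M.~B.~Ruskai, Capacity of quantum channels using product measurements, J. Math. Phys. 42, 87 (2001).

\bibitem{Bennett} C.~H.~Bennett et al., Quantum nonlocality without entanglement, Phys. Rev. A 59, 1070 (1999).

\bibitem{Shor} P.~W.~Shor, The adaptive classical capacity of a quantum channel, or information capacities of three symmetric pure states in three dimensions, IBM J. Res. Dev. 48, 115 (2004).

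\bibitem{Jo} S.~Jo, Shor's conjecture is true: projective measurements suffice for binary accessible information, arXiv:2609.19003 (2026).

\bibitem{DallArno} M.~Dall'Arno, Proof of Shor's conjecture on the accessible information of quantum dichotomies, arXiv:2609.20600 (2026).

\bibitem{BFT} M.~Berta, O.~Fawzi and M.~Tomamichel, On variational expressions for quantum relative entropies, Lett. Math. Phys. 107, 2239 (2017).

\bibitem{Kraus} F.~Kraus, \"Uber konvexe Matrixfunktionen, Math. Z. 41, 18 (1936).

\bibitem{RSB} T.~Rippchen, S.~Sreekumar and M.~Berta, Locally-measured R\'enyi divergences, arXiv:2405.05037 (2024).

\bibitem{Arimoto} S.~Arimoto, On the converse to the coding theorem for discrete memoryless channels, IEEE Trans. Inf. Theory 19, 357 (1973).

\bibitem{McLeish} D.~L.~McLeish, Dependent central limit theorems and invariance principles, Ann. Probab. 2, 620 (1974).

\bibitem{DK} G.~Dueck and J.~K\"orner, Reliability function of a discrete memoryless channel at rates above capacity, IEEE Trans. Inf. Theory 25, 82 (1979).

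\bibitem{MO} M.~Mosonyi and T.~Ogawa, Strong converse exponent for classical-quantum channel coding, Commun. Math. Phys. 355, 373 (2017).

\bibitem{Strassen} V.~Strassen, Asymptotische Absch\"atzungen in Shannons Informationstheorie, Trans. Third Prague Conf. Inf. Theory, 689 (1962).

\bibitem{PPV} Y.~Polyanskiy, H.~V.~Poor and S.~Verd\'u, Channel coding rate in the finite blocklength regime, IEEE Trans. Inf. Theory 56, 2307 (2010).

\bibitem{RSW} M.~B.~Ruskai, S.~Szarek and E.~Werner, An analysis of completely-positive trace-preserving maps on $\mathcal M_2$, Linear Algebra Appl. 347, 159 (2002).

\bibitem{MS} J.~J.~Mor\'e and D.~C.~Sorensen, Computing a trust region step, SIAM J. Sci. Stat. Comput. 4, 553 (1983).

\bibitem{MJC} P.~Mandayam, K.~Jagannathan and A.~Chatterjee, The classical capacity of additive quantum queue-channels, arXiv:1906.01356 (2019).

\bibitem{VH} S.~Verd\'u and T.~S.~Han, A general formula for channel capacity, IEEE Trans. Inf. Theory 40, 1147 (1994).

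\end{thebibliography}

\end{document}
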